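# Replacing Randomized Trials with Language Model Verdicts: The Minimax Price of Checking the Simulator

Claude

*Autonomous unpublished manuscript*

## Abstract

A language model that simulates users can predict which arm of an A/B test will win. If it is right often enough, the test can be shortened or skipped. However, its accuracy is unknown, and a skipped test reveals nothing about that accuracy. We determine, up to logarithmic factors, what this costs over $K$ experiments in the Brownian model of sequential testing with priced traffic. The benchmark is an oracle that knows the distribution of the true effects given each verdict, and that skips, stops and ships optimally. For $K$ experiments with a common verdict, the minimax regret is $\min\{K^{2/3},K^{1/3}/v^2\}$, where $v$ is the variance of the effects that the verdict leaves unexplained. One procedure attains this rate for every fixed list of bounded effects, with no assumption on the language model and no knowledge of $v$. We also find the minimax rates when the model returns a numerical score or free text.

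## 1 Introduction

Online platforms have more ideas to test than traffic to test them with. Shankar and Fiterau [2024] ask whether large language models (LLMs), acting as synthetic users, can speed up thousands of A/B tests with a guarantee that does not depend on the quality of the model. They answer with a prediction-powered estimator that lowers the asymptotic variance of each test.

Their data also contain a second kind of signal. On the Upworthy archive, LLMs pick the better headline 60–64% of the time. Such a *verdict* concerns a whole experiment, and a unit-level correction cannot use it. It can be used across experiments, by learning how far to trust it.

This creates a feedback problem. The more we trust the simulator, the fewer tests we run, and the less we learn about whether the trust is deserved. Problems in which one action reveals nothing typically have regret $K^{1/2}$ or $K^{2/3}$ [Helmbold et al., 2000, Bartók et al., 2014].

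**Contribution.** We show that checking a simulator can be much cheaper, and we find its price up to logarithmic factors.

| LLM output | Assumption relating it to the effects | Minimax regret |
|---|---|---|
| Discrete verdict $s$, given $K_s$ times | None | $\sum_s\min\{K_s^{2/3},K_s^{1/3}/v_s^2\}$ |
| Score in $[0,1]^p$ | $\alpha$-Hölder | $K^{(\alpha+p)/(3\alpha+p)}$ |
| Arbitrary text | Lies in a finite class $\mathcal F$ (worst case over classes) | $\sqrt{K\log\lvert\mathcal F\rvert}$ |

Here $v_s$ is the variance of the effects with verdict $s$. The last two rows assume that this variance is bounded below.

Two tools drive the results. The first is a stability inequality for the optimal sequential test under an arbitrary bounded prior. The second estimates the payoff of a test, which is never observed, from data that the test collects anyway.

## 2 Preliminaries

### 2.1 Notation

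Experiment $k\le K$ has an unknown effect $\theta_k\in[-1,1]$ and an LLM output $S_k$, which is known in advance. Spending $t$ units of traffic on it reveals the path
$$X_k(u)=\theta_ku+W_k(u),\qquad u\le t,$$
where the $W_k$ are independent Brownian motions. Traffic costs $c>0$ per unit.

A *rule* $\pi=(\tau,d)$ for one experiment is a stopping time of finite mean together with a decision $d\in\{0,1\}$ on whether to ship. It may be randomized. Choosing $\tau=0$ skips the test. The payoff is $g(\pi)=\theta d-c\tau$. For a distribution $G$ of $\theta$, write
$$J_G(\pi)=\mathbb E_G\,g(\pi),\qquad V(G)=\sup_\pi J_G(\pi),\qquad \Delta_G(\pi)=V(G)-J_G(\pi).$$
We write $J_\theta$ when $G$ is a point mass.

A *program* runs all $K$ experiments in finitely many steps. Each step extends one experiment up to a stopping time, using all the data so far. Tests may be paused and resumed. The program ends with a duration $\tau_k$ and a decision $d_k$ for each $k$.

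We use two notions of regret.

*Fixed effects.* Suppose $K_s$ experiments have verdict $s$, and their effects have empirical distribution $\hat G_s$. Following Robbins [1951], define
$$\mathrm{Reg}=\sum_sK_sV(\hat G_s)-\mathbb E\sum_k(\theta_kd_k-c\tau_k).$$
The benchmark is the best assignment of rules to verdicts, chosen with knowledge of the list.

*Random effects.* Suppose $\theta_k\sim G_{S_k}$ independently. Define
$$\mathrm{BReg}=\sum_kV(G_{S_k})-\mathbb E\sum_k(\theta_kd_k-c\tau_k).$$
Given the other paths, $(\tau_k,d_k)$ is a rule for experiment $k$. Hence $\mathrm{BReg}=\sum_k\Delta_{G_{S_k}}(\tau_k,d_k)$, and the benchmark is the best of all programs that know the priors.

The letter $C$ denotes constants that depend only on $c$ and may change from line to line. In Theorems 2 and 3 they may also depend on the parameters fixed there.

### 2.2 Unit-Level Corrections

The path $X_k$ is the usual idealization of the running sum behind a difference in means, a regression adjustment, or a prediction-powered estimator [Angelopoulos et al., 2023]. Reducing unit-level variance lowers $c$.

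The optimal correction of Shankar and Fiterau [2024] is the conditional mean of the score given a unit's covariates and LLM output. A verdict is the same for all units of an experiment, so it drops out of this conditional mean. The gains studied here are therefore additional to theirs.

### 2.3 Sequential Testing with a Known Prior

Let $G$ be nondegenerate, and let $I$ be the interior of the convex hull of its support. The posterior at time $t$ is proportional to $e^{\theta X_t-\theta^2t/2}G(d\theta)$. It is determined by $t$ and its mean $m_t\in I$. Its variance is a smooth function $\Psi(t,m_t)\in(0,1]$, and
$$dm_t=\Psi(t,m_t)\,d\hat W_t$$
for a Brownian motion $\hat W$ [Ekström et al., 2022].

Let $\mu_j$ be the posterior central moments. Differentiation gives $\partial_m\Psi=\mu_3/\mu_2$ and $\partial_t\Psi=-\frac12(\mu_4-\mu_2^2-\mu_3^2/\mu_2)$. The last bracket is the variance of $(\theta-m)^2-(\mu_3/\mu_2)(\theta-m)$, and $|\theta-m|\le2$. Therefore
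$$|\partial_m\Psi|\le2,\qquad -2\Psi\le\partial_t\Psi\le0.\tag{1}$$

Let $V(t,m)$ be the value of the posterior at $(t,m)$. Put $U=V-m^+\ge0$ and $\mathcal C_t=\{m:U(t,m)>0\}$. The function $V$ is continuous, because truncating a near-optimal rule at time $u$ loses $O(1/u)$ uniformly in the prior. We use these standard facts of optimal stopping [Peskir and Shiryaev, 2006].

- The first time $\tau^*$ at which $m_t\notin\mathcal C_t$ is optimal, with $d=1\{m_{\tau^*}>0\}$.
- Where $U>0$, the function $V$ is smooth and $V_t+\frac12\Psi^2V_{mm}=c$.
- The process $V(t,m_t)-ct$ is a supermartingale whose compensator $A_t$ vanishes up to $\tau^*$.

In the interior of $\{U=0\}$, away from $m=0$, the function $V$ is linear in $m$, so $dA_t=c\,dt$ there. Optional stopping gives, for every rule,
$$\Delta_G(\pi)=\mathbb E_G\Big[A_\tau+U(\tau,m_\tau)+|m_\tau|\,1\big\{d\ne1\{m_\tau>0\}\big\}\Big].\tag{2}$$

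Put $\psi(t)=\Psi(t,0)$ if $0\in I$. Otherwise put $\psi=0$; in that case every $\mathcal C_t$ is empty. The following lemma is proved in Appendix A.

**Lemma 1.** *If $0\in I$, then $\mathcal C_t$ is an interval $(b_-(t),b_+(t))$ that contains $0$ and shrinks with $t$. Moreover, with $\psi=\psi(t)$:*

*(i) $b_+-b_-\le C\psi^2$ and $U(t,\cdot)\le C\psi^2$. On $\mathcal C_t$ we have $\psi/C\le\Psi(t,\cdot)\le C\psi$.*

*(ii) $U(t,m)\ge(b_+-m)^2/(C\psi^2)$ for $0\le m<b_+$, and $U(t,m)\ge(m-b_-)^2/(C\psi^2)$ for $b_-<m\le0$.*

*(iii) For some $\kappa=\kappa(c)\in(0,1]$, we have $U(s,m)\ge\kappa\psi^2$ whenever $t\le s\le t+1$ and $|m|\le\kappa\psi^2$.*

## 3 Our Method

### 3.1 Main Results

Let $r(n,v)=\min\{n^{2/3},\,n^{1/3}/v^2\}$.

**Theorem 1 (verdicts).**

*(a) There is a program, using only $c$ and the verdicts and running in $O(\log^2 2K)$ parallel rounds, such that for every list of effects and verdicts*
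$$\mathrm{Reg}\le C\log^{11}(2K)\sum_s r\big(K_s,\operatorname{Var}\hat G_s\big).$$

*(b) There is $v_0=v_0(c)>0$ such that, for all $K_s\ge1$ and $v_s\in[0,v_0]$,*
$$\frac1C\sum_sr(K_s,v_s)\ \le\ \inf_{\text{programs}}\ \sup_{\operatorname{Var}G_s\ge v_s}\mathrm{BReg}\ \le\ C\log^{11}(2K)\sum_sr(K_s,v_s).$$
*The lower bound holds even when $|\theta_k|$ is known, so that only the accuracy of each verdict is unknown.*

Part (a) allows the verdicts to be useless, reversed, or chosen by an adversary who knows the effects. Its benchmark is at least as good as always following the LLM. It is also at least as good as any single fixed-horizon or sequential test that ignores the LLM.

**Theorem 2 (scores).** *Fix $p\ge1$, $\alpha\in(0,1]$ and $v\in(0,v_0]$. Let $S_k\in[0,1]^p$. Suppose that $\operatorname{Var}G_s\ge v$ and $|\log dG_s/dG_{s'}|\le\|s-s'\|_\infty^\alpha$ at all observed scores. In the worst case over scores and priors, the minimax $\mathrm{BReg}$ is of order $K^{(\alpha+p)/(3\alpha+p)}$, up to a factor $\log^{11}(2K)$.*

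**Theorem 3 (text).** *Fix $v\in(0,v_0]$. Suppose the map $s\mapsto G_s$ belongs to a known finite class $\mathcal F$, all of whose priors have variance at least $v$. For any outputs $S_k$, some program has*
$$\mathrm{BReg}\le C\log^6(2K)\sqrt{K\log|\mathcal F|}.$$
*Conversely, for each integer $b\in[1,K]$ there are outputs and a class with $\log|\mathcal F|\le b\log(2K)$ on which every program has worst-case $\mathrm{BReg}\ge\sqrt{Kb}/C$.*

**Remark 1.** Here is a heuristic for the exponent $1/3$. Suppose the LLM's accuracy is within $\eta$ of the level at which skipping becomes optimal. Start each test, and abandon it once the evidence moves by about $\eta$ in favour of the verdict. A fraction $\eta$ of these tests run for a long time, and the mistakes they correct pay for their traffic up to $O(\eta^2)$ per experiment. They determine the accuracy to within $(K\eta)^{-1/2}$. Setting this equal to $\eta$ gives total regret $K\eta^2=K^{1/3}$.

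The rest of this section proves Theorem 1. Theorems 2 and 3 are proved in Appendices C and D.

### 3.2 Good Tests Nearly Agree

**Proposition 1.** *For every nondegenerate $G$ and every rule with $\Delta=\Delta_G(\pi)$,*
$$\mathbb E_G|\tau-\tau^*|\le C\big(\operatorname{Var}(G)\sqrt\Delta+\Delta\big).$$

*Proof.* Since $c\,\mathbb E\tau\le1+\Delta$ and $c\,\mathbb E\tau^*\le1$, we may assume $\Delta\le1$. By (1) and Lemma 1(i), $\Psi(t,m_t)\le w:=C\operatorname{Var}G$ for $t\le\tau^*$. If $\tau^*>0$, then also $\psi(0)\le w$.

*Stopping early.* Suppose $\tau<\tau^*$ and $m_\tau\ge0$. The continuation interval shrinks, so $m_{\tau^*}\le b_+(\tau)$. Continuing to $\tau^*$ has nonnegative net value. With Lemma 1(ii) this gives
$$c\,\mathbb E[\tau^*-\tau\mid\mathcal F_\tau]\le\mathbb E[(m_{\tau^*}-m_\tau)^+\mid\mathcal F_\tau]\le b_+(\tau)-m_\tau\le Cw\sqrt{U(\tau,m_\tau)}.$$
If $m_\tau<0$, use $b_-$ instead, noting that the positive and negative parts of a martingale increment have equal means. By (2) and Jensen's inequality, $\mathbb E(\tau^*-\tau)^+\le Cw\sqrt\Delta$.

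*Stopping late.* For $t\ge\tau^*$, put $Z_t=(m_t-m_{\tau^*})\operatorname{sign}(m_{\tau^*})$. While $Z_t>0$, the state is in the interior of $\{U=0\}$. By (2), the expected time in $[\tau^*,\tau]$ with $Z_t>0$ is at most $\Delta/c$.

By (1), the volatility of $Z$ is at most $w+2|Z|$. For $\lambda>0$, the function $\varphi(z)=\sqrt{\lambda^2+(z^+)^2}$ satisfies
$$\tfrac12\varphi''(z)(w+2|z|)^2\le(w^2/\lambda+2\lambda)\,1\{z>0\}.$$
Itô's formula gives
$$\mathbb EZ^+_{\tau\vee\tau^*}\le\lambda+(w^2/\lambda+2\lambda)\Delta/c.$$
Let $\lambda\downarrow w\sqrt\Delta$. Since $Z$ has mean zero, $\mathbb E|Z_{\tau\vee\tau^*}|\le Cw\sqrt\Delta$.

By (2), stopping at $\tau\vee\tau^*$ with the Bayes decision has regret at most $\Delta$. Comparing its payoff with that of $\tau^*$ gives $c\,\mathbb E(\tau-\tau^*)^+\le\Delta+\mathbb E|Z_{\tau\vee\tau^*}|$. □

### 3.3 Comparing Two Tests at Almost No Cost

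The payoff $\theta d$ is not observed, and prolonging a test to measure it is too expensive. Instead, we measure $\theta$ each time the test changes its mind. At those moments the optimal test is almost certain to continue anyway.

Assume that $K$ exceeds a large constant. For $v\in[K^{-1/6}/2,\,1]$, set
$$\varepsilon=K^{-10},\quad L=\log(1/\varepsilon),\quad T=C_1L,\quad \gamma=v^2/C_2,\quad \ell=v^2/(C_3L^2).$$

For a prior $G$, let $\pi_G^\circ$ stop at $\tau^*\wedge T$ with the Bayes decision. We also define a *protected rule* $\pi_G$.

- Cut time into blocks $[j\ell,(j+1)\ell)$, $j\ge0$.
- The tentative decision in block $j$ is $e_j=1\{m_{j\ell}>0\}$ if $j\ell\le T$, and $e_j=e_{j-1}$ otherwise.
- Block $j\ge1$ is protected if $e_j\ne e_{j-1}$. Block $0$ is protected if $|m_0|\le\gamma$.
- The rule stops at the first time at or after $\tau^*\wedge T$ that is not in a protected block. It returns the current tentative decision.

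Both rules are functions of the observed path, and both stop by time $T+\ell$. The next proposition is proved in Appendix B.

**Proposition 2.** *The constants $C_1,C_2,C_3\ge1$ can be chosen so that the following hold whenever $\operatorname{Var}G\ge v$.*

*(i) $\Delta_G(\pi_G^\circ)\le C\varepsilon$ and $\Delta_G(\pi_G)\le CL\varepsilon$.*

*(ii) For any two rules, the event $\Gamma=\{d'\ne d'',\ |\tau'-\tau''|\le\ell\}$ satisfies*
$$\ell\,\mathbb P_G(\Gamma)\le C\big(\Delta_G(\pi')+\Delta_G(\pi'')+\varepsilon\big).$$

We have $1\{d'\ne d''\}\le1_\Gamma+|\tau'-\tau''|/\ell$. So if two rules have regret at most $C\rho$ under such a $G$, with $\rho\ge\varepsilon$, Propositions 1 and 2 give
$$\mathbb E_G|g(\pi')-g(\pi'')|\le C\big(\operatorname{Var}(G)\sqrt\rho+\rho\big)/\ell.\tag{3}$$
Put $\omega(\rho)=(v\sqrt\rho+\rho)/\ell^2$.

**Proposition 3.** *For any two protected rules $\pi',\pi''$ there are an audit rule $\pi^a$ and a statistic $\Xi$ of the data it collects such that $|\Xi|\le B:=CL/\ell$ and*
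$$\big|\mathbb E_\theta\Xi-\big(J_\theta(\pi'')-J_\theta(\pi')\big)\big|\le\varepsilon\quad\text{for all }\theta\in[-1,1].$$
*Suppose also that $v\le\operatorname{Var}G\le4v$, and that both rules have regret at most $\rho$ under $G$, where $\rho\ge\varepsilon$. Then*
$$\Delta_G(\pi^a)\le C\rho,\qquad \mathbb E_G\Xi^2\le C\omega(\rho),\qquad \mathbb E_G\big(g(\pi^\circ_G)-g(\pi^a)\big)^2\le C\omega(\rho).$$

*Proof.* Run both rules on the same path, and let $\zeta=\tau'\wedge\tau''$. If $\tau'\le\tau''$, define
$$\ell H_t=\big(e''_{\lfloor\zeta/\ell\rfloor}-d'\big)1_{(\zeta,\zeta+\ell]}(t)+\sum_{j:\ \zeta<j\ell\le\tau''}\big(e''_j-e''_{j-1}\big)1_{(j\ell,(j+1)\ell]}(t).$$
Otherwise exchange the two rules and reverse the sign. The process $H$ is predictable and $|H|\le2/\ell$. By telescoping, $\int H\,dt=d''-d'$.

The audit stops at the first time $\sigma\ge\tau'\vee\tau''$ by which the support of $H$ has ended. It takes the decision of the rule that stopped later, with ties going to $\pi''$.

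We claim that $\sigma\le\tau'\vee\tau''+\ell1_\Gamma$. Say $\tau'\le\tau''$. Every block contributing to the sum is protected, so it ends by $\tau''$. Thus $\sigma>\tau''$ requires the first term to be nonzero and $\tau''<\zeta+\ell$. In that case the sum vanishes, so $d''\ne d'$ and $\Gamma$ holds.

Now put
$$\Xi_0=\int H\,dX-c(\tau''-\tau')=g(\pi'')-g(\pi')+\int H\,dW.$$
This statistic is unbiased for $J_\theta(\pi'')-J_\theta(\pi')$. Since $\int H^2dt\le CL/\ell^2$, its stochastic integral has sub-Gaussian tails. Clipping $\Xi_0$ at $\pm B$ therefore changes its mean by at most $\varepsilon$. The clipped statistic is $\Xi$.

Following whichever rule stops first is itself a rule, and so is following whichever stops last. Their payoffs add up to $g(\pi')+g(\pi'')$, so each has regret at most $2\rho$. Proposition 2(ii) then gives
$$\Delta_G(\pi^a)\le2\rho+c\ell\,\mathbb P_G(\Gamma)\le C\rho.$$

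Propositions 1 and 2 give $\mathbb E_G(\sigma-\zeta)\le C(v\sqrt\rho+\rho)$. Hence $\mathbb E_G\int H^2dt\le C\omega(\rho)$. All the payoffs involved are bounded by $CL\le C/\ell$. The two second-moment bounds now follow from (3), applied to the pairs among $\pi',\pi'',\pi_G^\circ$, and from the bound on $\ell\,\mathbb P_G(\Gamma)$. □

### 3.4 The Program

Only a few comparisons are needed, because payoffs depend on only a few moments of the prior. Let $z(G)\in[-1,1]^D$ list the $G$-means of the Chebyshev polynomials of degrees $1,\dots,D$.

**Lemma 2.** *There is $D\le CL$ with the following property. For each rule with $\tau\le T+1$ there is an affine function $F_\pi$ on $\mathbb R^D$, with coefficients bounded by $CL$, such that $|J_G(\pi)-F_\pi(z(G))|\le\varepsilon$ for all $G$.*

*Proof.* By Girsanov's theorem,
$$J_\theta(\pi)=\mathbb E_0\big[(\theta d-c\tau)e^{\theta X_\tau-\theta^2\tau/2}\big].$$
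This is entire in $\theta$, with modulus at most $(|\theta|+c(T+1))e^{(\operatorname{Im}\theta)^2(T+1)/2}$. It is thus bounded by $e^{CL}$ on the Bernstein ellipse with parameter 2, so its $j$th Chebyshev coefficient is at most $2e^{CL}2^{-j}$. It is bounded by $CL$ on $[-1,1]$, so every coefficient is also at most $CL$. Truncate the series and integrate against $G$. □

We apply Algorithm 1 separately to the experiments with each verdict. From here on, $K$ is the size of one such group. If $K$ is below a constant, we ship nothing and run nothing.

**Algorithm 1: Auditing by comparison**

1. Put the experiments in uniformly random order. Each round uses the next unused ones.
2. Run $\lceil CLK^{1/3}\rceil$ experiments for two time units. From the averages of $X(1)$ and $X(1)(X(2)-X(1))$, form an estimate $\tilde v$ of the variance of the effects.
3. If $\tilde v\le2K^{-1/6}$, run $\lceil K^{2/3}\rceil$ more for one time unit. Ship all the rest untested if the average of $X(1)$ over this round is positive, and none otherwise. Stop.
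4. Otherwise let $v\le1$ be the largest power of two not exceeding $3\tilde v/4$. Set $\rho_*=K^{-2/3}/v^2$ and $\mathcal K=[-2,2]^D$.
5. Repeat the following at most $\lfloor D\log_2(2/\varepsilon)\rfloor+1$ times.
   - (a) Let $\mathcal P=\{G':v\le\operatorname{Var}G'\le4v,\ z(G')\in\mathcal K\}$, and stop if it is empty. Let $\rho=\sup_{G',G''\in\mathcal P}\Delta_{G''}(\pi_{G'})$.
   - (b) If $\rho\le\rho_*$, apply $\pi_{G'}$ for some $G'\in\mathcal P$ to all remaining experiments, and stop.
   - (c) Choose $G',G''\in\mathcal P$ with $\Delta_{G''}(\pi_{G'})\ge\rho/2$. Run the audit of $\pi'=\pi_{G'}$ and $\pi''=\pi_{G''}$ on $n=\lceil CL^3D^2\omega(\rho)/\rho^2\rceil$ experiments. If fewer remain, audit them all and stop.
   - (d) Let $\delta=\rho/(32D)$ and $F=F_{\pi''}-F_{\pi'}$. Round the average of $\Xi$ to the nearest multiple $\hat F$ of $\delta$ in $[-2\rho,2\rho]$. Replace $\mathcal K$ by $\mathcal K\cap\{|F-\hat F|\le2\delta\}$.

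Experiments that receive no decision are not shipped. All choices in step 5 are made by a fixed selection rule.

*Proof of Theorem 1(a).* Let $G$ be the empirical distribution of the group.

*Concentration.* Let $\xi$ be a fixed function of an experiment's effect and path, and put $M_k=\mathbb E_{\theta_k}e^{\lambda\xi}$. A fixed set of $n$ positions in the random order contains a uniform $n$-subset of the experiments. The moment generating function of $\sum\xi$ over these positions is the average of $\prod M_k$ over all such subsets. By Maclaurin's inequality it is at most $(\mathbb E_Ge^{\lambda\xi})^n$. Bernstein's inequality therefore applies as if the effects were drawn independently from $G$.

*Pilot.* The statistics in step 2 are subexponential, with means $\theta$ and $\theta^2$. With probability $1-\varepsilon$, we have $|\tilde v-\operatorname{Var}G|\le K^{-1/6}/2$. The pilot costs at most $CLK^{1/3}$.

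If step 3 applies, then $\operatorname{Var}G\le\frac52K^{-1/6}$. By Lemma 1(i), never testing loses $KU(0,m_0)\le CK(\operatorname{Var}G)^2\le CK^{2/3}$. With probability $1-\varepsilon$, the mean is estimated to within $C\sqrt LK^{-1/3}$. The total loss is at most $CLK^{2/3}\le CL\,r(K,\operatorname{Var}G)$.

Otherwise $K^{-1/6}/2\le v\le\operatorname{Var}G\le4v$, and $r(K,\operatorname{Var}G)\ge K^{1/3}/(16v^2)$.

*A union bound over histories.* Call the value of $v$, together with the earlier values of $\hat F$, a history. A history determines the rules and the positions used in the next round. There are at most $e^{CL^2\log L}\le e^{L^3}$ histories. Call a history good if $G\in\mathcal P$ there. This property is not random.

At a good history, both audited rules have regret at most $\rho$ under $G$, so Proposition 3 applies. By Bernstein's inequality and a union bound, the following hold at every good history with probability $1-\varepsilon$.

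- A complete audit estimates $J_G(\pi'')-J_G(\pi')$ to within $\delta/2$.
- If the round uses a rule $\pi$ on $n'$ experiments, then, with $\bar\rho=\rho\vee\rho_*$,
$$\sum\big(g(\pi_G^\circ)-g(\pi)\big)\le Cn'\bar\rho+CL^3\omega(\bar\rho)/\bar\rho.\tag{4}$$

In (4), both rules are evaluated on the same full paths. Step 5(b) is the case $\pi'=\pi''$. The range terms in Bernstein's inequality are absorbed because $\omega(\rho)/\rho\ge\ell^{-2}\ge B/C$.

*The truth survives.* On this event, $|\hat F-F(z(G))|\le\delta+2\varepsilon$. Also $\delta$ is much larger than $LD\varepsilon$. By induction, $\mathcal K$ always contains the cube $z(G)+[-\varepsilon,\varepsilon]^D$. Every history that is reached is therefore good.

*Each cut halves the volume.* By Proposition 2(i),
$$F(z(G''))\ge\rho/2-CL\varepsilon,\qquad F(z(G'))\le CL\varepsilon.$$
So the range of $F$ on $\mathcal K$ has length at least $\rho/4$.

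A convex body in $\mathbb R^D$ with width $w$ in some direction, and largest perpendicular section of area $a$, contains two cones of total volume $aw/D$. Our slab has relative width at most $16\delta/\rho=1/(2D)$, so it keeps at most half the volume.

The volume starts at $4^D$ and stays at least $(2\varepsilon)^D$. Hence there are at most $D\log_2(2/\varepsilon)\le CL^2$ cuts. The loop therefore ends in 5(b) or 5(c), with every experiment used.

*Total regret.* For $\bar\rho\ge\rho_*$,
$$\frac{\omega(\bar\rho)}{\bar\rho}\le\frac{v^2K^{1/3}+1}{\ell^2}\le\frac{CL^4K^{1/3}}{v^2}.$$
By (4), each audit round loses at most $CL^9K^{1/3}/v^2$. So does step 5(b), because $K\rho_*=K^{1/3}/v^2$. Summing over rounds gives $CL^{11}K^{1/3}/v^2$.

Finally, applying $\pi_G^\circ$ to every experiment earns at least $KV(G)-CK\varepsilon$ in expectation. The failure events contribute at most $CLK\varepsilon$. Summing over verdicts completes the proof. □

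### 3.5 Optimality

*Proof of Theorem 1(b).* Take $n\ge4$ independent effects, each of variance at least $v$. Their empirical variance has mean at least $(1-1/n)v$ and variance at most $C/n$. It is therefore below $v/2$ with probability at most $C/(nv^2)$. Hence, for all $n$,
$$\mathbb E\,r(n,\operatorname{Var}\hat G)\le C\,r(n,v).\tag{5}$$
Convexity of $V$ gives $\mathbb EV(\hat G_s)\ge V(G_s)$. The upper bound now follows from part (a).

*Two priors.* For the lower bound, consider $n$ experiments with effects $\pm a$, where $n^{-1/3}\le a^4\le1$. Then
$$m_t=a\tanh\big(a(x_0+X_t)\big),\qquad \Psi=a^2-m^2,$$
where $x_0$ specifies the prior. By Lemma 1, $\mathcal C_t=(-\beta,\beta)$ with $\beta\ge a^4/C$, and $\Psi\ge a^2/C$ on this interval.

Define $x_*$ by $a\tanh(ax_*)=\beta$. Let $G_\pm$ have $x_0=x_*\pm\eta$, where
$$\eta=\kappa_0n^{-1/3}/a^2\le\kappa_0a^2$$
and $\kappa_0$ is a small constant. For $|x-x_*|\le2\eta$, the function $a\tanh(ax)$ is positive and has slope between $v_0a^2$ and $a^2$, for a constant $v_0>0$. In particular, $\operatorname{Var}G_\pm\ge v_0a^2$.

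Let $R_\pm$ be the regret on these experiments under $G_\pm$. Let $P_\pm$ be the corresponding laws of the observed data.

*Small regret requires telling the priors apart.* Say that an experiment *moves* if $|X|$ reaches $\eta/2$ by time $\tau$.

Under $G_-$, an experiment that does not move has $0<m_\tau\le\beta-a^2\eta/C$. By Lemma 1(ii), $U(\tau,m_\tau)\ge\eta^2/C$.

Under $G_+$, let $\sigma$ be the earlier of $\tau$ and the moving time. Before $\sigma$ we have $m_t>\beta$. So (2) gives
$$(a^2\eta/C)^2\,P_+(\text{move})\le\mathbb E(m_\sigma-m_0)^2\le a^4\,\mathbb E\sigma\le a^4\Delta/c.$$

Let $\mathcal E$ be the event that at least $n/2$ experiments move, and put $R_0=n\eta^2$. The Bretagnolle–Huber inequality [Tsybakov, 2009] gives
$$R_++R_-\ge\frac{R_0}{C}\big(P_+(\mathcal E)+P_-(\mathcal E^c)\big)\ge\frac{R_0}{2C}\,e^{-\mathrm{KL}(P_+\|P_-)}.\tag{6}$$

*Information costs regret.* Under $G_+$, put $y=m_0-\beta\ge a^2\eta/C$ and $u=\mathbb E(\beta-m_\tau)^+$. Then $\mathbb E(m_\tau-\beta)^+=y+u$. By Jensen's inequality, Itô's formula and (2),
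$$2yu\le\mathbb E\big((m_\tau-\beta)^+\big)^2-y^2=\mathbb E\int_0^\tau\Psi^2\,1\{m_t>\beta\}\,dt\le a^4\Delta/c.$$
Since $V(G_+)=m_0$, we also have $c\,\mathbb E\tau\le\Delta+\mathbb Em_\tau^+-m_0\le\Delta+u$. Therefore
$$\mathbb E_+\tau\le C(a^2/\eta)\,\Delta.\tag{7}$$

The two posterior means, which are the drifts of the observed path, differ by at most $2a^2\eta$. Girsanov's theorem and the chain rule give
$$\mathrm{KL}(P_+\|P_-)\le2a^4\eta^2\sum_k\mathbb E_+\tau_k\le Ca^6\eta R_+\le CR_+/R_0.$$
Either $R_+\ge R_0$, or the exponent in (6) is bounded. In both cases
$$R_++R_-\ge n^{1/3}/(Ca^4).$$

For verdict $s$, take $a^2=\max\{v_s/v_0,K_s^{-1/6}\}$, and choose the sign $\pm$ uniformly and independently across verdicts. Given the other signs, the other groups act as external randomization. The bounds therefore add, which proves the claim. □

## 4 A Worked Example

We report no experiments, but one case of the benchmark can be computed exactly. Let the effects be $\pm1$ with equal probability, and let the verdict be correct with probability $q\ge1/2$. The oracle starts at $|m|=2q-1$ and stops at $\pm\beta$.

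The function $m\operatorname{artanh}m$ has second derivative $2/(1-m^2)^2$. For $|m|\le\beta$, Itô's formula therefore gives
$$\mathbb E\tau^*=\beta\operatorname{artanh}\beta-m\operatorname{artanh}m.$$
Choose $c$ so that $\beta=0.8$, which makes 90% of the tested decisions correct. The first three accuracies below are those reported by Shankar and Fiterau [2024].

| Accuracy $q$ | 60.1% | 60.7% | 64.2% | 80% | 90% or more |
|---|---|---|---|---|---|
| Traffic saved by the oracle | 4.7% | 5.3% | 9.4% | 47% | 100% |

These savings grow linearly in $K$. By Theorem 1, the worst-case price of not knowing $q$, over a fixed closed range in $(0,1)$ around $0.9$, is of order $K^{1/3}$ up to logarithms. The lower bound arises near $q=0.9$, where the simulator is just good enough to replace the trial.

## 5 Related Work

**LLM simulations.** Shankar and Fiterau [2024] and Arbour et al. [2026] use model outputs to reduce variance within one experiment. Persson et al. [2026] give surrogacy conditions under which simulated outcomes identify human effects. Benomar et al. [2026] also use population-level predictions in a single test. Ye et al. [2024] start bandit algorithms from LLM predictions. Our question is the cost of learning how reliable the model is while using it to skip tests.

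**Experimentation programs.** Maximizing total payoff over many tests follows Azevedo et al. [2020] and Sudijono et al. [2024]. They optimize fixed sample sizes given a prior. Schmit et al. [2019] study sequential testing with a known prior and many available experiments.

**Empirical Bayes design** is the closest work. Karunamuni [1988] studies asymptotic optimality of empirical Bayes tests with sequential components. You [2026] bounds the regret of a design chosen with a prior estimated from an archive of earlier studies. Adusumilli et al. [2026] treat estimation after adaptive experiments whose stopping rules are given. In our setting there is no archive and no compulsory observation, so all information about the prior is charged to the regret. We know of no earlier minimax rate for this problem.

**Techniques.** The testing problem for one experiment is that of Chernoff [1961]. The monotonicity of $\Psi$, and its use to show that continuation regions shrink, follow Ekström and Vaicenavicius [2015] and Ekström et al. [2022]. Lemma 1(ii) is a form of the quadratic growth familiar from obstacle problems. Proposition 1 plays the role of the margin condition of Mammen and Tsybakov [1999], but here it is proved for every prior rather than assumed. The volume argument is the classical cutting-plane argument. Theorem 3 uses the information-ratio method of Russo and Van Roy [2016].

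## 6 Conclusion

A platform can use an LLM of unknown quality to shorten or skip trials, and do almost as well as if it knew that quality exactly. With a fixed number of verdicts and heterogeneous effects, the total price is $K^{1/3}$ up to logarithms, and no program has a better exponent.

The results have limits. They concern two-arm tests in the Brownian model, with bounded effects and a common traffic price. They control total payoff, not the error rate of each test. We have not optimized the logarithmic factors, and we do not claim that the programs are computationally efficient.

## A Proof of Lemma 1

*Monotonicity.* We use the coupling of Janson and Tysk [2003], in the form given in the proof of Theorem 5.1 of Ekström et al. [2022]. Two posterior-mean diffusions with the same starting point and pointwise ordered volatilities can be built as time changes of one Brownian motion. Each stopping time of the less volatile diffusion is then matched by a stopping time of the other that is no later and has the same terminal position. By (1), it follows that $V(t,m)$ is nonincreasing in $t$.

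*Part (iii).* Since $\psi\le|\inf I|\cdot\sup I$, the interval $I$ contains $(-\psi,\psi)$. Put $h=\lambda\psi^2$, with $\lambda\le1/4$ small. Start at $(t,m)$ with $|m|\le h/2$. Stop on leaving $(-h,h)$ or after one time unit, and call the duration $\sigma$.

By (1), $\Psi\ge e^{-2}(\psi-2h)\ge\psi/15$ until then. So $\mathbb E\sigma\le225\lambda h$. For small $\lambda$, the exit has probability at least $3/4$.

The expected gain in $m^+$ is half the expected gain in $|m|$, so it is at least $h/8$. The cost is at most $225c\lambda h\le h/16$. Thus $U(t,m)\ge h/16$. Since $\psi(s)\ge e^{-2}\psi(t)$ for $s\le t+1$, part (iii) follows.

*Shape.* On $\mathcal C_t$,
$$V_{mm}=2(c-V_t)/\Psi^2\ge2c/\Psi^2.\tag{8}$$
This includes $t=0$, since the posterior formula extends to negative times. The function $U$ vanishes at both ends of each component of $\mathcal C_t$. At an endpoint of $I$, this is because $U\le\sqrt\Psi\to0$.

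On a component not containing $0$, the function $U$ would be convex and hence nonpositive. So $\mathcal C_t$ is one interval containing $0$.

*Part (i).* On $\mathcal C_t$, the function $V$ is convex, is at least $m^+$, and equals $m^+$ at both ends. Hence $0\le V_m\le1$ and $U\le b_+$. By (8),
$$\int_{b_-}^{b_+}2c\,\Psi(t,m)^{-2}\,dm\le1.$$

Take $y\in\mathcal C_t$ and put $w=\Psi(t,y)$. Since $\Psi(t,m)\le w+2|m-y|$,
$$\frac1w-\frac1{w+2|b_\pm-y|}\le\frac1c.$$
If $w\le c/2$, this gives $|b_\pm-y|\le w^2/c$. Otherwise $|b_\pm-y|\le2\le8w^2/c^2$. Thus $b_+-b_-\le Cw^2$, and (1) gives $\Psi\le Cw$ throughout $\mathcal C_t$. As $y$ was arbitrary, (i) follows.

*Part (ii).* Integrate (8) twice from $b_+$, using $U(b_+)=0$, $U_m(b_+-)\le0$ and $\Psi\le C\psi$. The other side is symmetric. □

## B Proof of Proposition 2

*Step 1: tails.* For a rule with regret $\Delta$, put $Q(s)=\mathbb E(\tau-s)^+$. Stopping at $\tau\wedge s$ earns at most $V(G)$. Apply Lemma 1(i), with price $c/2$, to the continuation after time $s$. This gives
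$$\tfrac c2\,Q(s)\le\Delta+C\psi(s)^2\,\mathbb P(\tau>s).$$
Here $Q'(s)=-\mathbb P(\tau>s)$ almost everywhere, and $Q(0)\le(1+\Delta)/c$. If $\psi(s_0)^2\le q$, Grönwall's inequality gives, for $s\ge s_0$,
$$\mathbb P(\tau>s+1)\le Q(s)\le2\Delta/c+Q(0)\,e^{-(s-s_0)/(Cq)}.$$

Let $t_1=\inf\{t:\psi(t)^2\le1/L\}$. Apply this bound with $(s_0,q)=(0,1)$ and, if $t_1$ is finite, with $(t_1,1/L)$. For large $C_1$, the time $t_*=\min\{t_1+C_1,T\}$ satisfies
$$\mathbb P(\tau>t_*)\le C(\Delta+\varepsilon),\qquad \psi(t_*)\ge\min\{\psi(0),L^{-1/2}\}/C.\tag{9}$$
The second bound uses (1). Taking $\tau=\tau^*$ shows that $\Delta_G(\pi_G^\circ)\le C\varepsilon$.

Fix a large constant $C_0$. Then choose $C_2$ so that $\gamma\le\kappa(v/C_0)^2/2$.

*Step 2: priors with $\psi(0)<v/C_0$.* We always have $\operatorname{Var}G\le\psi(0)+2|m_0|$. This follows from (1) if $0\in I$, and from $\operatorname{Var}G\le|m_0|$ otherwise. So $|m_0|\ge\operatorname{Var}(G)/4\ge v/4>\gamma$. For large $C_0$, Lemma 1 gives $\mathcal C_0\subset(-v/8,v/8)$. Hence $\tau^*=0$, and $\pi_G$ is optimal.

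Say $m_0>0$. The interval $[m_0/2,m_0]$ lies outside $\mathcal C_0$, and $\Psi\le5m_0$ on it. Apply Itô's formula to $((m_0-m)^+)^2$, up to $\tau$ or the first visit to $m_0/2$. By (2), a rule reaches $m_0/2$ with probability at most $100\Delta/c$.

If it does not reach $m_0/2$, choosing $d=0$ contributes at least $v/8$ to (2). Thus $\mathbb P(d=0)\le C\Delta/v$, which gives (ii).

*Step 3: priors with $\psi(0)\ge v/C_0$.* By (9), $\psi(t)\ge v/(C\sqrt L)$ for $t\le t_*$.

At a stopping time $t\le t_*$, consider the strip $|m|\le\kappa\psi(t)^2$. From then on, the volatility in the strip is at most $3\psi(t)$. Fix a subinterval of the strip of length $\kappa\psi(t)^2/2$. By the exponential martingale inequality, the probability of crossing it within time $3\ell$ is at most
$$2\exp\Big(-\frac{\kappa^2\psi(t)^2}{216\,\ell}\Big)\le\varepsilon^2,\tag{10}$$
provided $C_3$ is large.

The rule $\pi_G$ agrees with the optimal rule unless one of the following occurs:

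- $\tau^*>t_*$;
- $m$ has a zero in $[\tau^*-2\ell,\tau^*]$;
- $|m_0|\le\gamma$ and $\tau^*<\ell$.

By Lemma 1(iii), the strip stays inside the continuation region for one time unit. Apply (10) at time $0$, and at the first zero of $m$ in each block up to $t_*$. Together with (9), the three events have total probability at most $C\varepsilon+C(T/\ell)\varepsilon^2\le C\varepsilon$. The loss on them is at most $CL$. This proves (i).

For (ii), the event $\Gamma$ requires one of the following:

- One of the rules stops after $t_*$. This is bounded by (9).
- One of them stops at a time $\tau\le t_*$ with $|m_\tau|\le\kappa\psi(\tau)^2$, or with a decision against the sign of $m_\tau$. Then the integrand in (2) is at least $\kappa\psi(t_*)^2\ge\ell/C$, and Markov's inequality applies.
- The posterior mean is outside the strip at time $\tau'\wedge\tau''\le t_*$, and reaches $0$ within time $\ell$. This is bounded by (10).

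Adding the three bounds gives (ii). □

## C Proof of Theorem 2

*Upper bound.* Put $h=K^{-1/(3\alpha+p)}$. Cover $[0,1]^p$ by at most $Ch^{-p}$ disjoint cubes of side at most $h$. Use the cube containing $S_k$ as the verdict in Theorem 1(a).

Let $G$ and $G'$ be priors from the same cube. Put $\Delta=\Delta_G(\pi_{G'}^\circ)+\varepsilon\le CL$ and $Y=g(\pi_G^\circ)-g(\pi_{G'}^\circ)$. Then $\mathbb E_GY\ge\Delta-C\varepsilon$ and $\mathbb E_{G'}Y\le C\varepsilon$. The likelihood-ratio condition and (3) give
$$\Delta-C\varepsilon\le2h^\alpha\,\mathbb E_G|Y|\le Ch^\alpha L^{5/2}\sqrt\Delta.$$
Hence $\Delta\le CL^5h^{2\alpha}$.

In each cube, the benchmark of Theorem 1(a) is at least as good as applying $\pi_{G'}^\circ$ throughout, for one fixed $G'$ from that cube. Using (5) and the concavity of $n^{1/3}$,
$$\mathrm{BReg}\le CL^{11}h^{-2p/3}K^{1/3}+CL^5Kh^{2\alpha}\le CL^{11}K^{(\alpha+p)/(3\alpha+p)}.$$

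*Lower bound.* Spread the experiments evenly over $\lfloor1/h\rfloor^p$ points at mutual distance at least $h$. Each point receives $n\asymp h^{-3\alpha}$ experiments. At each point, use one of the priors $G_\pm$ of Section 3.5, with $a=1$.

The log-likelihood ratios between these priors are at most $C\kappa_0h^\alpha$, which is at most $h^\alpha$ for small $\kappa_0$. The lower bounds add up to at least $h^{-p}h^{-\alpha}/C$, which is the stated rate. □

## D Proof of Theorem 3

*Upper bound.* We may assume that $K$ is large and $\log2\le\log|\mathcal F|\le K/4$. The class is finite and programs may be randomized. By the minimax theorem, it suffices to bound the average regret under an arbitrary distribution of the true $f\in\mathcal F$.

Run the experiments one at a time. With probability $\lambda=\sqrt{\log|\mathcal F|/K}\le1/2$, run experiment $k$ for one time unit. Otherwise draw $f'$ from the current posterior and use the protected rule $\pi_{f'}$ of the prior $f'(S_k)$.

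Condition on the past, so that $f$ and $f'$ are independent and identically distributed. Write $J_f$ and $\mu_f$ for the expected payoff and the mean under $f(S_k)$. Write $\bar J$ and $\bar\mu$ for their posterior averages. Let $\mathcal I_k$ be the information about $f$ gained from experiment $k$. By the chain rule, $\sum_k\mathbb E\,\mathcal I_k\le\log|\mathcal F|$.

Define
$$M(f,f')=J_f(\pi_{f'})-\bar J(\pi_{f'})-1\{\mu_{f'}>0\}(\mu_f-\bar\mu).$$
By Proposition 2(i) and the symmetry of $f$ and $f'$, the regret of this step is at most
$$C\lambda+CL\varepsilon+\mathbb EM(f,f)+\mathbb E\big[(\mu_f-\mu_{f'})1\{\mu_f>0\ge\mu_{f'}\}\big].\tag{11}$$

We use three statistics, each clipped at $\pm B$ and each with bias at most $\varepsilon$.

- The first is the statistic of Proposition 3 that compares $\pi_{f'}$ with skipping and deciding $1\{\mu_{f'}>0\}$. The first term of $H$ vanishes, so it needs no extra traffic.
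- The second is $X(\ell)/\ell$. It is available when $|\mu_{f'}|\le\gamma$, because block $0$ is then protected.
- The third is $X(1)$, from the unit-length run.

Put $q=\mathbb P(|\mu_{f'}|\le\gamma)$. By Pinsker's inequality, each of
$$\mathbb EM(f,f')^2,\qquad q\operatorname{Var}\mu_f,\qquad \lambda\operatorname{Var}\mu_f$$
is at most $\mathcal J:=C(B^2\mathcal I_k+\varepsilon^2)$.

By Lemma 2, $M$ is entrywise within $2\varepsilon$ of a matrix of rank at most $D$. Weight its rows and columns by the square roots of the posterior probabilities. The trace of a matrix of rank $D$ is at most $\sqrt D$ times its Frobenius norm. Hence $\mathbb EM(f,f)\le C\sqrt{D\mathcal J}$.

Split the last term of (11) according to whether $|\mu_{f'}|\le\gamma$. By Cauchy–Schwarz, the first part is at most $\sqrt{2q\operatorname{Var}\mu_f}\le\sqrt{2\mathcal J}$. On the second part $\mu_f-\mu_{f'}>\gamma$, so it is at most $2\operatorname{Var}(\mu_f)/\gamma\le C\mathcal J/\lambda$.

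Summing over $k$ gives
$$\mathrm{BReg}\le C\lambda K+CB\sqrt{DK\log|\mathcal F|}+CB^2\log|\mathcal F|/\lambda+C.$$
Since $B\le CL^3$ and $D\le CL$, the upper bound follows.

*Lower bound.* Let $G_0$ be the prior $G_+$ of Section 3.5 with $a=1$ and $\eta=\kappa_0$. Let $G_1$ be its mirror image.

Under $G_0$, inequality (7) gives $\mathbb E\tau\le C\Delta$. Chebyshev's inequality then gives $\mathbb P(m_\tau<m_0/2)\le C\Delta$. With (2), it follows that $\mathbb P(d=0)\le C\Delta$. By symmetry, $\mathbb P(d=1)\le C\Delta$ under $G_1$.

Put $N=\lfloor\sqrt{K/b}\rfloor$. Form $b$ groups, each consisting of $N$ topics with $N$ experiments per topic. The output $S_k$ names the topic. In each group at most one topic has prior $G_1$. All other experiments have prior $G_0$. This defines a class of size $(N+1)^b$.

Fix one group and the configuration of the others. Let $R_j^0$ be the regret on topic $j$ when no topic of the group has prior $G_1$. Let $R_j^1$ be that regret when topic $j$ has prior $G_1$. The divergence from the first law of the data to the second is at most $CR_j^0$.

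Apply the Bretagnolle–Huber inequality to the event that at least half of the decisions in topic $j$ are $0$. This gives
$$R_j^0+R_j^1\ge(N/C)\,e^{-CR_j^0}.$$
Hence $NR_j^0+R_j^1\ge N/C$.

Now let each group independently have no $G_1$ topic with probability $1/2$, and a uniformly chosen one otherwise. The average regret of a group is at least
$$\frac1{2N}\sum_j\big(NR_j^0+R_j^1\big)\ge\frac NC.$$
Summing over the $b$ groups gives $\sqrt{Kb}/C$. □
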